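\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\title{A short proof of global convergence for a Barzilai--Borwein conjugate gradient method with a non-monotone line search}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof that the gradients tend to zero in the non-monotone conjugate gradient method of Fathi Hafshejani, Gaur, Hossain and Benkoczi \citep{FGHB}. The reference value of their line search always gives a weight of at least $0.04$ to the current function value. As a result, a fixed fraction of every Armijo decrease survives until it lowers the maximum of the stored function values. This observation replaces the backward induction behind the original proof. Under the same assumptions, it also shows that the squared gradient norms are summable. No upper bound on the step sizes is needed.
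\end{abstract}

\section{Introduction}
Let $f:\mathbb{R}^n\to\mathbb{R}$ have a continuous gradient $g=\nabla f$, and consider the problem
\begin{equation*}
\min_{x\in\mathbb{R}^n} f(x).
\end{equation*}
Write $f_k=f(x_k)$ and $g_k=g(x_k)$, and let $\|\cdot\|$ be the Euclidean norm. A conjugate gradient (CG) method starts from a point $x_0$ and sets
\begin{equation}\label{iter}
x_{k+1}=x_k+\alpha_kd_k,\qquad d_0=-g_0,\qquad d_k=-g_k+\beta_kd_{k-1}\quad(k\ge1).
\end{equation}
An Armijo-type line search obtains $\alpha_k$ by repeatedly multiplying a trial step $\alpha$ by $\rho\in(0,1)$ until
\begin{equation}\label{armijo}
f(x_k+\alpha d_k)\le R_k+\gamma\alpha g_k^Td_k,
\end{equation}
where $\gamma\in(0,1)$ is fixed. The classical reference value is $R_k=f_k$. Grippo et al.\ \citep{GLL} replaced it by the maximum over a window of recent values,
\begin{equation}\label{window}
M_k=\max_{0\le j\le m_k}f_{k-j},\qquad m_0=0,\qquad 0\le m_k\le\min\{m_{k-1}+1,N\},
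\end{equation}
with a fixed integer $N\ge0$. Zhang and Hager \citep{ZH} used a running average instead. Ahookhosh et al.\ \citep{AAP} and Amini et al.\ \citep{AAN} studied the combination
\begin{equation}\label{rk}
R_k=\eta_kM_k+(1-\eta_k)f_k,\qquad \eta_k\in[0,1].
\end{equation}
Fathi Hafshejani et al.\ \citep{FGHB} built a CG method on \eqref{rk}, with their own choices of $\eta_k$ and $\beta_k$ and a Barzilai--Borwein trial step. Their main result, Theorem 2.2, states that $\|g_k\|\to0$.

The difficulty in such a theorem is that $M_k$ need not fall when $f_k$ does. The inequality $R_k\le M_k$ directly controls only one iteration in each window. Earlier proofs deal with this in the following ways.
\begin{itemize}
\item \emph{Backward induction.} Grippo et al.\ \citep{GLL} walk back from the index attaining $M_k$. They show alternately that the displacements vanish and, by uniform continuity, that the function values have the same limit as $M_k$. The proof in \citep{FGHB} needs this equality of limits and refers to \citep[Lemma 2]{AAN} for it. The induction is still used in recent work \citep[Lemma 3.7]{LMS}.
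\item \emph{Gradient growth.} Dai \citep{Dai} finds one small gradient in each block of iterations. He then reaches the other indices through an estimate $\|g_{k+1}\|\le c\|g_k\|$, which comes from an upper bound on the step sizes. This is the shortest earlier route to the full limit that we know.
\item \emph{Perturbed descent.} Grapiglia and Sachs \citep[Corollary 3.2]{GS} treat $R_k-f_k$ as an error term. They obtain $\liminf\|g_k\|=0$, and they too rely on the argument of \citep[Lemma 2]{AAN}.
\end{itemize}

We keep the term $(1-\eta_k)f_k$, which these arguments discard. It leads to the inequality
\[
c\,\|g_k\|^2\le M_k-M_{k+N+1}\qquad\text{for every }k,
\]
with a constant $c>0$. Since $M_k$ converges, the theorem follows just as it does for a monotone line search.

The idea has two precedents. Zhang and Hager \citep{ZH} obtain a full limit for their averaged rule by keeping the weight of the newest value away from zero. In the theory of consensus algorithms, a lower bound on the averaging weights is a standard way to make a maximum fall within a fixed number of steps \citep{BHOT}. We are not aware of an earlier use of this reasoning for \eqref{rk}. The proof below does not depend on any cited result.

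\section{The non-monotone algorithm and its convergence}
This section recalls the three ingredients of the method of \citep{FGHB} and states the results. Algorithm \ref{alg} and the proofs are in Appendix \ref{appA}.

\subsection{The choice of $\eta_k$}
The non-monotone parameter is
\begin{equation}\label{eta}
\eta_k=0.95\sin\left(\frac{\pi\|g_k\|}{1+2\|g_k\|}\right)+0.01.
\end{equation}
We use only that $0\le\eta_k\le1-\theta$ with $\theta=0.04$. Since $f_k\le M_k$, this gives
\begin{equation}\label{sandwich}
f_k\le R_k\le(1-\theta)M_k+\theta f_k.
\end{equation}

\subsection{The choice of the trial step}\label{s:trial}
For $k\ge1$, put $s=x_k-x_{k-1}$ and $y=g_k-g_{k-1}$, and suppose that $s^Ty>0$. The Barzilai--Borwein steps \citep{BB} are $\alpha^{(1)}=\|s\|^2/s^Ty$ and $\alpha^{(2)}=s^Ty/\|y\|^2$. Following Li and Wan \citep{LW}, the method combines them as
\[
\alpha_k^{\rm CBB}=\frac{K_2\alpha^{(1)}+K_1\alpha^{(2)}}{K_1+K_2},\qquad
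K_1=\|\alpha^{(1)}y-s\|^2,\qquad K_2=\|s/\alpha^{(2)}-y\|^2.
\]
If $s$ and $y$ are parallel, then $K_1=K_2=0$ and we take the common value $\alpha^{(1)}=\alpha^{(2)}$. Expanding the squares gives $K_1=q\|s\|^2$ and $K_2=q\|y\|^2$, where $q=\alpha^{(1)}/\alpha^{(2)}-1$. In both cases, therefore,
\begin{equation}\label{cbb}
\alpha_k^{\rm CBB}=\frac{\|y\|^2\alpha^{(1)}+\|s\|^2\alpha^{(2)}}{\|s\|^2+\|y\|^2}
=\frac{1/\alpha^{(2)}+\alpha^{(2)}}{1+\|y\|^2/\|s\|^2}
\ge\frac{2}{1+\|y\|^2/\|s\|^2}.
\end{equation}

The trial step of \citep{FGHB} can be read in three ways. The text prescribes $\alpha_k^{\rm CBB}$, which is negative or undefined if $s^Ty\le0$. The proof tacitly uses a fixed positive lower bound. The pseudocode carries over the previous step. To cover all three, we fix $a>0$ and let each iteration start from any of the following:
\begin{enumerate}
\item[(a)] $\alpha_k^{\rm CBB}$, if $k\ge1$ and $s^Ty>0$;
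\item[(b)] an arbitrary number in $[a,\infty)$;
\item[(c)] $\alpha_{k-1}$, if $k\ge1$.
\end{enumerate}
Option (b) includes the usual truncated Barzilai--Borwein steps. Inequality \eqref{cbb} is needed only for option (a).

\subsection{The conjugate gradient parameter and the main theorem}
The CG parameter is
\begin{equation}\label{beta}
\beta_k=\omega\frac{\|g_k\|}{\|d_{k-1}\|},\qquad \omega\in(0,1).
\end{equation}
It is indexed in \eqref{iter} as in the proofs of \citep{FGHB}. One inequality contains all we need about the directions.

\begin{lemma}\label{direction}
The directions given by \eqref{iter} and \eqref{beta} satisfy
\[
-2g_k^Td_k\ge\|d_k\|^2+(1-\omega^2)\|g_k\|^2.
\]
\end{lemma}

The assumptions are those of \citep{FGHB}.
\begin{description}
\item[H1] The set $\mathcal{L}=\{x\in\mathbb{R}^n: f(x)\le f_0\}$ is bounded.
\item[H2] There is $L>0$ such that $\|g(x)-g(z)\|\le L\|x-z\|$ for all $x,z$ in some open convex set containing $\mathcal{L}$.
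\end{description}
We use H1 only to know that $f_*=\inf f$ is finite, and H2 only for $x,z\in\mathcal{L}$. Put
\[
\lambda=\min\left\{a,\ \frac{2}{1+L^2},\ \frac{\rho(1-\gamma)}{2L}\right\}.
\]

\begin{theorem}\label{main}
Assume H1 and H2. Then Algorithm \ref{alg} either stops at a stationary point or generates an infinite sequence with $\lim_{k\to\infty}\|g_k\|=0$. In the second case, moreover,
\begin{equation}\label{sum}
\sum_{k=0}^\infty\|g_k\|^2\le\frac{2(N+1)(f_0-f_*)}{\theta^N\gamma\lambda(1-\omega^2)}.
\end{equation}
\end{theorem}

In particular, the stopping test $\|g_k\|<\epsilon$ of \citep{FGHB} is eventually met for every $\epsilon>0$. The theorem rests on two more lemmas. The first is the key step and concerns only sequences of real numbers. The second is the customary lower bound for backtracking.

\begin{lemma}\label{drop}
Let $0<\theta\le1$, let $\{f_k\}$ be a real sequence, and define $M_k$ by \eqref{window}. Suppose that there are numbers $\delta_k\ge0$ with
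\begin{equation}\label{rec}
f_{k+1}\le(1-\theta)M_k+\theta f_k-\delta_k\qquad(k\ge0).
\end{equation}
Then $\{M_k\}$ is non-increasing, and $M_k-M_{k+N+1}\ge\theta^N\delta_k$ for every $k\ge0$.
\end{lemma}

\begin{lemma}\label{step}
If H2 holds and the iterates of Algorithm \ref{alg} lie in $\mathcal{L}$, then $\alpha_k\ge\lambda$ for every $k$.
\end{lemma}

\section{Comparison with earlier proofs}
Our proof shares three routine steps with the earlier ones: the directions are descent directions, $M_k$ does not increase, and the steps are not too short. The arguments of \citep{GLL} and \citep{Dai} then have two further stages. They control one iteration per window, and they transfer this control to the other iterations by estimating how far the iterates move. Lemma \ref{drop} is about as long as the first stage and makes the second unnecessary.

The second stage also uses an upper bound on $\alpha_k$, which is not imposed in \citep{FGHB}. The following example shows that an argument using only $f_k\le R_k\le M_k$ cannot prove Theorem \ref{main} as stated here.

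Take $f(x)=x^2/2$ on $\mathbb{R}$, $\gamma=1/4$ and $m_k=\min\{k,1\}$, and replace \eqref{eta} by $\eta_k=1$. Define
\[
x_{2j}=u_j=1+2^{-j},\qquad x_{2j+1}=-e_j,\qquad e_j=u_j-u_{j+1}=2^{-j-1}.
\]
Both $d_k$ and $x_{k+1}-x_k$ have the sign of $-x_k$, and $|d_k|\le2|x_k|\le2|x_{k+1}-x_k|$. So $(x_{k+1}-x_k)/d_k$ is a trial step of type (b) with $a=1/2$. Since $M_{2j}=M_{2j+1}=u_j^2/2$, test \eqref{armijo} for these steps reads
\[
\tfrac14u_j(u_j+e_j)\le\tfrac12(u_j-e_j)(u_j+e_j)\quad(k=2j),\qquad
\tfrac14e_ju_j\le\tfrac12e_j(u_j+u_{j+1})\quad(k=2j+1).
\]
The first inequality holds because $2e_j\le u_j$, and the second is clear. Every trial step is accepted, yet $g_{2j}\to1$.

\section{Conclusion}
The convergence theorem of \citep{FGHB} follows from a scalar inequality and the usual estimates for an Armijo search. The proof works for every rule of the form \eqref{rk} with $\sup_k\eta_k<1$. It does not cover the pure maximum rule $\eta_k=1$, which \eqref{eta} excludes. Bound \eqref{sum} also shows that only $O(\epsilon^{-2})$ iterations of the whole run have $\|g_k\|\ge\epsilon$, although the factor $\theta^{-N}$ makes the constant large.

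\appendix
\section{Algorithm and proofs}\label{appA}

\subsection{Algorithm}
\begin{algorithm}[H]
\DontPrintSemicolon
\KwIn{$x_0\in\mathbb{R}^n$; $\gamma,\rho,\omega\in(0,1)$; $a>0$; an integer $N\ge0$}
$k\leftarrow0$\;
\While{$g_k\ne0$}{
 Form $d_k$ from \eqref{iter} and \eqref{beta}, and $R_k$ from \eqref{window}, \eqref{rk} and \eqref{eta}\;
 Take a trial step $\alpha$ of type (a), (b) or (c) from Section \ref{s:trial}\;
 \While{$\alpha$ violates \eqref{armijo}}{$\alpha\leftarrow\rho\alpha$\;}
 $\alpha_k\leftarrow\alpha$,\quad $x_{k+1}\leftarrow x_k+\alpha_kd_k$,\quad $k\leftarrow k+1$\;
}
\caption{The non-monotone CG method of Fathi Hafshejani et al.}\label{alg}
\end{algorithm}

\subsection{Convergence}

\begin{proof}[Proof of Lemma \ref{direction}]
By \eqref{iter} and \eqref{beta}, $\|d_k+g_k\|\le\omega\|g_k\|$. Square both sides and expand.
\end{proof}

Thus $g_k\ne0$ implies $g_k^Td_k<0$. Hence $d_k\neq0$, and since $R_k\ge f_k$ and $\gamma<1$, every small enough $\alpha>0$ satisfies \eqref{armijo}. So the algorithm is well defined.

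\begin{proof}[Proof of Lemma \ref{drop}]
Since $f_k\le M_k$, \eqref{rec} gives $M_k-f_{k+1}\ge\delta_k\ge0$. Since $m_{k+1}\le m_k+1$, it follows that $M_{k+1}\le\max\{M_k,f_{k+1}\}=M_k$.

Now fix $k$. For $j>k$ we have $M_j\le M_k$, so \eqref{rec} at index $j$ gives
\[
M_k-f_{j+1}\ge\theta\,(M_k-f_j).
\]
Starting from $M_k-f_{k+1}\ge\delta_k$, we find that each of $f_{k+1},\dots,f_{k+N+1}$ is at most $M_k-\theta^N\delta_k$. As $m_{k+N+1}\le N$, one of these numbers is $M_{k+N+1}$.
\end{proof}

The next proof adapts the textbook construction of a Wolfe step \citep[Chapter 3]{NW}. It avoids applying H2 at a rejected point, which may lie outside the set where H2 holds.

\begin{proof}[Proof of Lemma \ref{step}]
Suppose first that iteration $k$ backtracks, so that $\alpha_k/\rho$ violates \eqref{armijo}. The function
\[
\phi(t)=f(x_k+td_k)-f_k-\gamma t\,g_k^Td_k
\]
has $\phi(0)=0$, $\phi'(0)<0$ and $\phi(\alpha_k/\rho)>R_k-f_k\ge0$. So $\phi'$ has a first positive zero $\tau<\alpha_k/\rho$, and $\phi(\tau)<0$. The point $z=x_k+\tau d_k$ then satisfies $f(z)<f_k$, so $z\in\mathcal{L}$. Lemma \ref{direction}, the equation $\phi'(\tau)=0$ and H2 give, in turn,
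\[
\tfrac12(1-\gamma)\|d_k\|^2\le-(1-\gamma)g_k^Td_k=(g(z)-g_k)^Td_k\le L\tau\|d_k\|^2.
\]
Hence $\alpha_k>\rho\tau\ge\rho(1-\gamma)/(2L)\ge\lambda$.

Otherwise $\alpha_k$ is the trial step. In case (a) it is at least $2/(1+L^2)$, by \eqref{cbb} and H2. In case (b) it is at least $a$. In case (c) it equals $\alpha_{k-1}$, which is at least $\lambda$ by induction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Suppose that the algorithm does not stop. By \eqref{armijo} and \eqref{sandwich}, inequality \eqref{rec} holds with $\delta_k=-\gamma\alpha_kg_k^Td_k>0$. By Lemma \ref{drop}, $\{M_k\}$ is non-increasing, so $f_*\le f_k\le M_k\le M_0=f_0$. Thus the iterates lie in $\mathcal{L}$ and $\{M_k\}$ converges. The three lemmas now give
\[
\tfrac12\theta^N\gamma\lambda(1-\omega^2)\|g_k\|^2\le\theta^N\delta_k\le M_k-M_{k+N+1}\longrightarrow0.
\]
This proves $\|g_k\|\to0$. Summing over $k$ gives \eqref{sum}, because for every $K$
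\[
\sum_{k=0}^K(M_k-M_{k+N+1})=\sum_{i=0}^N(M_i-M_{K+1+i})\le(N+1)(f_0-f_*).\qedhere
\]
\end{proof}

\section{A varying parameter $\omega$}
This appendix is not needed for Theorem \ref{main}. The analysis in \citep{FGHB} has a fixed $\omega$, but the experiments there use values $\omega_k\in(0,1)$ that change with $k$. If $\sup_k\omega_k<1$, our proof applies unchanged with $\omega=\sup_k\omega_k$.

For arbitrary $\omega_k\in(0,1)$, assumptions H1 and H2 still give $\sum_k\|g_k\|^2<\infty$, provided that $A=\sup_k\alpha_k$ is finite. Indeed, Lemma \ref{direction} holds with $\omega_k$ in place of $\omega$, and Lemmas \ref{drop} and \ref{step} are unaffected. Hence $\delta_k\ge\frac12\gamma\lambda\|d_k\|^2$, and the summation above gives $\sum_k\|d_k\|^2<\infty$.

For $k\ge1$, put $v=d_{k-1}/\|d_{k-1}\|$. Since $g_{k-1}^Tv<0$, we have $g_k^Tv\le\|g_k-g_{k-1}\|\le LA\|d_{k-1}\|$. Therefore
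\[
\|g_k\|=-\frac{g_k^Td_k}{\|g_k\|}+\omega_k\,g_k^Tv\le\|d_k\|+LA\|d_{k-1}\|,
\]
and the right-hand side is square summable.

\end{document}
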